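# THE HEAD–DEGREE TRADEOFF FOR GENERAL BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One attention layer with $H$ heads and a degree-$D$ polynomial readout is known to compute a symmetric Boolean function of threshold degree $T$ exactly when $DH\ge T$. We strengthen the lower bound in this characterization and study the tradeoff for arbitrary functions of $n$ bits, with no restriction on dimension or precision. The stronger bound yields, for every fixed $D$, an explicit function that needs one head at readout degree $D+1$ and $\Omega(n/\log n)$ heads at degree $D$. This separation is the largest possible up to the logarithm. We then show that for $D\ge n/2$ the condition $DH\ge T$ characterizes computability for every Boolean function. For $2\le D\le(1/2-\varepsilon)n$, both the worst-case and the typical head count are $\Theta(D^2 2^{n/D}/n)$. Among functions of a fixed threshold degree $T$ divisible by $D$, the worst case is $\Theta(n^{T/D-1})$. Finally, for a linear readout we reduce the universal upper bound from $2^n-1$ heads to $O(2^n/(n\log n))$.

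## 1 INTRODUCTION

The number of heads that an attention layer needs depends on how its output is processed. Anonymous (2026) makes this dependence exact for polynomial threshold readouts. If $H$ heads and a degree-$D$ readout compute $f$, then $DH\ge\text{thr-deg}(f)$, and the converse holds for symmetric functions and symmetric juntas. That paper shows by counting that the converse fails in general. It asks for an explicit counterexample, for further settings where the converse holds, and whether it holds for inner product modulo two.

Beyond that counting argument, the known results on general functions concern $D=1$. The best explicit separation we know of is a ten-bit function of threshold degree two that needs three heads (Viswanathan et al., 2026). The worst-case head count lies between $\Omega(2^n/n^2)$ and $2^n-1$ (Rajaraman et al., 2026; Viswanathan et al., 2026). We improve both results and treat higher readout degrees. Write $H_D(f)$ for the least number of heads that compute $f$ with a degree-$D$ readout.

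### 1.1 Our Contributions

**A stronger head–degree law.** The softmax denominators of a layer define $H$ linear forms in the input. Suppose the target contains a composition $\psi(\varphi_1,\dots,\varphi_r)$ in which no $\varphi_j$ is the sign of a polynomial of degree below $t$ in these forms. Theorem 1 gives
$$\text{thr-deg}(\psi)\;\le\;D+\frac{D(H-1)}{t}.$$
The earlier bound is the case $t=1$. When $t\ge DH$, the readout must supply the entire degree of $\psi$.

**Explicit separations.** For every fixed $D$ we give an explicit $f$ of threshold degree $D+1$ with $H_{D+1}(f)=1$ and $H_D(f)=\Omega(n/\log n)$ (Theorem 2). The earlier bound gives only $H_D(f)\ge2$, and no function of this threshold degree needs more than $n+1$ heads. We also show that inner product on $2m$ bits needs $\Omega(m/\log(D+1))$ heads for all $D\le m/10$, so $DH\ge m$ does not suffice (Theorem 3).

**Matching bounds for general functions.** Theorem 4 extends the characterization by $DH\ge\text{thr-deg}(f)$ to all Boolean functions when $D\ge n/2$. It also shows that, for each fixed $\varepsilon>0$,
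$$\max_f H_D(f)=\Theta\!\left(\frac{D^2\,2^{n/D}}{n}\right)\qquad\text{uniformly for }2\le D\le(1/2-\varepsilon)n .$$
The worst case therefore falls from $\Theta(n)$ heads at $D=0.49n$ to two heads at $D=n/2$. For fixed threshold degree $T$ divisible by $D$, the worst case is $\Theta(n^{T/D-1})$ (Theorem 5). At $D=1$ this replaces the earlier lower bound $\Omega(n^{T-2})$ by the correct order $n^{T-1}$.

**Linear readouts.** Every $f$ has $H_1(f)=O(2^n/(n\log n))$ (Theorem 6). This case is not settled: a factor $n/\log n$ remains between our bound and the known lower bound.

### 1.2 Our Techniques

Clearing denominators gives a polynomial of degree at most $DH$. Only $D$ factors in each term are arbitrary, and the rest are functions of the same $H$ linear forms. We use linear programming duality to average over inputs in a way that these remaining factors cannot detect. Warren's theorem shows that such averaging is available, because low-degree polynomials in $H$ forms can recover only $O(H\log(2DH))$ input bits.

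The same structure confines the output to a space of dimension at most $\binom n{\le D}\binom{H+D-1}{D}$. We count sign patterns with the linear and nonlinear parameters treated separately, and we match the result using covering codes. For linear readouts, we store additional information in the relative sizes of the attention weights.

## 2 MODEL AND PRELIMINARIES

**Attention layer.** We use the model of Anonymous (2026). Head $h$ assigns a weight $r_h(b,i)>0$ and a value $v_h(b,i)\in\mathbb R^d$ to symbol $b\in\{0,1\}$ at position $i\in[n]$, and outputs
$$\mathrm{Att}_h(x)=\frac{\sum_i r_h(x_i,i)\,v_h(x_i,i)}{\sum_i r_h(x_i,i)}.$$
The *output* of the layer is $g(\sum_{h=1}^H\mathrm{Att}_h(x))$, where $g$ is a polynomial of degree at most $D$ and $D,H\ge1$. A real function $F$ *sign-represents* a $\pm1$-valued function $f$ if $fF>0$ everywhere. The layer *computes* $f:\{0,1\}^n\to\{\pm1\}$ if its output sign-represents $f$. The class of such $f$ is $\mathcal F_{D,H}$. Adding a head with zero values shows that it grows with $H$.

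**Embeddings.** A *joint* embedding permits arbitrary weights and values, and is the one used to define $\mathcal F_{D,H}$ and $H_D$. An *additive* embedding requires $r_h(b,i)=w_{h,i}\lambda_h^b$ and $v_h(b,i)=bu_h+u_{h,i}$. All our lower bounds allow joint embeddings. All our upper bounds except Theorem 6 use additive ones.

**Notation.** The threshold degree $\text{thr-deg}(f)$ is the least degree of a polynomial that sign-represents $f$. Parity on $k$ bits has threshold degree $k$ (Minsky & Papert, 1969). We write $|x|$ for Hamming weight, $\log$ for $\log_2$, and $\binom n{\le k}=\sum_{j\le k}\binom nj$.

**Sign patterns.** We use the theorem of Warren (1968) in the following form. If $k\ge p$, then $k$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables attain at most $(4e\Delta k/p)^p$ sign vectors in $\{\pm1\}^k$.

**Normal form.** Let $d_1,\dots,d_H$ be affine functions that are positive on the cube. Define a space of functions on the cube by
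$$W_D=\Big\{\sum_{\alpha\in\mathbb N_0^H,\ |\alpha|=D}\frac{P_\alpha}{d_1^{\alpha_1}\cdots d_H^{\alpha_H}}\;:\;\deg P_\alpha\le D\Big\}.$$
Equivalently, $W_D$ is the span of all products of $D$ elements of $W_1$. For $D=1$ and additive embeddings, the next lemma is essentially due to Viswanathan et al. (2026).

**Lemma 2.1 (Normal form).** *The output of a layer lies in the space $W_D$ defined by its denominators. Conversely, every element of any such space is the output of a layer with $H$ heads and a degree-$D$ readout. The embedding can be additive if all $n+1$ coefficients of each $d_h$ are positive.*

*Proof.* Every function of one bit is affine, so each head has an affine numerator and a positive affine denominator $d_h$. Thus $W_1$ contains every coordinate of $\sum_h\mathrm{Att}_h$. It also contains $1=d_1/d_1$, and the first claim follows.

For the converse, we let head $h$ write $(1,x_1,\dots,x_n)/d_h$ into its own $n+1$ coordinates. Together these coordinates span $W_1$. It suffices to find weights with a given denominator $d_h$ such that every affine numerator $N$ is attainable.

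For a joint embedding, $d_h-\min d_h$ is a sum of nonnegative functions of single bits. Adding $(\min d_h)/n$ to each gives positive weights $r(b,i)$. Write $N=\sum_iN_i(x_i)$ and take $v(b,i)=N_i(b)/r(b,i)$.

For an additive embedding, let $d_h=a_0+\sum_{i\ge1}a_ix_i$ with all coefficients positive. Put $\lambda=1+\sum_{i\ge1}a_i/a_0$ and $w_i=a_i/(\lambda-1)$, so that $\sum_iw_i\lambda^{x_i}=d_h$. Scalar values $bu+u_i$ give the numerator
$$\sum_iw_iu_i+\sum_iw_i\big(\lambda u+(\lambda-1)u_i\big)x_i .$$
If this is zero, then every $u_i$ equals $-\lambda u/(\lambda-1)$, and the constant term forces $u=0$. The linear map from $(u,u_1,\dots,u_n)$ to affine functions is therefore injective, and hence onto. □

Let $L\in\mathbb R^{H\times n}$ have the linear parts of $d_1,\dots,d_H$ as its rows. If the layer computes $f$, multiplying its output by $(d_1\cdots d_H)^D$ shows that $f$ is sign-represented by
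$$\Pi(x)=\sum_{|\alpha|=D}P_\alpha(x)\prod_hd_h(x)^{D-\alpha_h}=\sum_{|\alpha|=D}P_\alpha(x)\,G_\alpha(Lx).\tag{1}$$
Here $\deg P_\alpha\le D$. Each $G_\alpha$ has total degree at most $D(H-1)$ and degree at most $D$ in each of its $H$ variables.

## 3 A STRONGER HEAD–DEGREE LAW

**Definition 3.1 (Hidden gadget).** A *gadget* on a block $B\subseteq[n]$ is a non-constant function $\varphi:X\to\{\pm1\}$, where $X\subseteq\{0,1\}^n$ consists of vectors supported in $B$. For an integer $t\ge1$, it is *$t$-hidden* from a layer if no polynomial $p$ of degree less than $t$ satisfies $\varphi(x)p(Lx)>0$ throughout $X$.

Let $\varphi_j:X_j\to\{\pm1\}$, for $j\in[r]$, be gadgets on disjoint blocks, and let $\psi:\{\pm1\}^r\to\{\pm1\}$. We say that $f$ *contains* $\psi(\varphi_1,\dots,\varphi_r)$ if some $x^0\in\{0,1\}^n$ supported outside the blocks satisfies
$$f(x^0+x^1+\dots+x^r)=\psi\big(\varphi_1(x^1),\dots,\varphi_r(x^r)\big)\qquad\text{for all }x^j\in X_j .$$

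**Theorem 1 (Head–degree law for compositions).** *Suppose a layer with $H$ heads and a degree-$D$ readout computes a function containing $\psi(\varphi_1,\dots,\varphi_r)$. If every $\varphi_j$ is $t$-hidden from the layer, then*
$$\text{thr-deg}(\psi)\le D+\frac{D(H-1)}t .$$

*Proof.* By Gordan's theorem of the alternative, each $X_j$ carries a probability distribution $\mu_j$ with $\mathbb E_{\mu_j}[\varphi_j(x)p(Lx)]=0$ whenever $\deg p<t$. The choice $p=1$ shows that each value of $\varphi_j$ has probability $1/2$. Let $\mu_j^{\pm}$ be $\mu_j$ conditioned on $\varphi_j=\pm1$. Then
$$\mathbb E_{\mu_j^+}\,p(Lx)=\mathbb E_{\mu_j^-}\,p(Lx)\qquad\text{whenever }\deg p<t.\tag{2}$$
For $\sigma\in\{\pm1\}^r$, draw $x^j\sim\mu_j^{\sigma_j}$ independently and set
$$\overline\Pi(\sigma)=\mathbb E\,\Pi(x^0+x^1+\dots+x^r).$$
Every value in this average has sign $\psi(\sigma)$, so $\overline\Pi$ sign-represents $\psi$.

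By (1), $\Pi(x^0+\dots+x^r)$ is a linear combination of products $\prod_{j=1}^rQ_j(x^j)\,p_j(Lx^j)$ of monomials with
$$\sum_j\deg Q_j\le D,\qquad\sum_j\deg p_j\le D(H-1).$$
The expectation of such a product factors over $j$. The $j$-th factor depends only on $\sigma_j$, so it is affine in $\sigma_j$. By (2), it is constant unless $\deg Q_j\ge1$ or $\deg p_j\ge t$. At most $D$ indices satisfy the first condition, and at most $D(H-1)/t$ satisfy the second. This gives the claimed bound on the degree of $\overline\Pi$. □

**Remark 3.2.** Every gadget is $1$-hidden. Using the individual input bits as gadgets recovers $\text{thr-deg}(f)\le DH$. At $t=DH$ the right-hand side is less than $D+1$, so the conclusion is $\text{thr-deg}(\psi)\le D$.

## 4 EXPLICIT SEPARATIONS

### 4.1 The value of one degree

To apply Theorem 1, we need gadgets that are hidden from a layer we do not control.

**Lemma 4.1 (Few bits can be decoded).** *Let $\Lambda:\{\pm1\}^J\to\mathbb R^H$ be any map, and let $\Delta\ge1$. Call $i\in J$ decodable if some polynomial $p_i$ of degree at most $\Delta$ has $y_i\,p_i(\Lambda(y))>0$ for all $y$. At most $2H\log(12\Delta)$ indices are decodable.*

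*Proof.* Suppose $k$ indices are decodable. We may assume $\kappa=k/H\ge1$. Their polynomials attain all $2^k$ sign vectors, so Warren's theorem gives $2^\kappa\le4e\Delta\kappa$. Since $\kappa\le1.1\cdot2^{\kappa/2}$, we obtain $2^{\kappa/2}\le12\Delta$. □

Take $n=2(D+1)m$ input bits $a_{j,i},b_{j,i}$, where $j\in[D+1]$ and $i\in[m]$. Put $y_{j,i}=a_{j,i}-b_{j,i}\in\{-1,0,1\}$ and define
$$f_{D,m}=\operatorname{sign}\Big(\frac12+\sum_{i=1}^m\prod_{j=1}^{D+1}y_{j,i}\Big).$$

**Theorem 2 (Explicit separation).** *The function $f_{D,m}$ has threshold degree $D+1$, and $H_{D+1}(f_{D,m})=1$. If $H$ heads and a degree-$D$ readout compute it, then*
$$H\log(12DH)\;\ge\;\frac m{4(D+1)}\;=\;\frac n{8(D+1)^2}.$$

*Proof.* The defining polynomial has degree $D+1$. Set $b_{j,1}=1-a_{j,1}$ and set all bits with $i\ge2$ to zero. This affine substitution gives parity on $D+1$ bits, up to sign, so the threshold degree is exactly $D+1$. By Lemma 2.1, one head with a readout of degree $D+1$ can output the defining polynomial divided by $d_1^{D+1}$.

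Now fix a layer with $H$ heads and a degree-$D$ readout computing $f_{D,m}$. Let $q=\lceil m/2\rceil$. Choose $i\in[m]$ uniformly, and then choose disjoint sets $I,I'\subseteq[m]\setminus\{i\}$ of size $q-1$ uniformly. Put $J_1=I\cup\{i\}$, and put $J_j=I'\cup\{i\}$ for $j\ge2$.

The $j$-th block consists of the bits with first index $j$. Let $X_j$ consist of its assignments in which $(a_{j,l},b_{j,l})$ is $(1,0)$ or $(0,1)$ for $l\in J_j$, and is $(0,0)$ otherwise. The coordinates $y_{j,l}$ identify $X_j$ with $\{\pm1\}^{J_j}$. Define $\varphi_j=y_{j,i}$ on $X_j$.

Since $J_1\cap J_2=\{i\}$, only the $i$-th product in $f_{D,m}$ is nonzero on these assignments. Thus $f_{D,m}$ contains the parity $\varphi_1\cdots\varphi_{D+1}$. By Remark 3.2, for every outcome of the random choice some $\varphi_j$ is not $DH$-hidden.

Fix $j$ and condition on $J_j$. This determines $X_j$ and the map $x\mapsto Lx$ on it, while $i$ remains uniform in $J_j$. Lemma 4.1 with $\Delta=DH$ shows that $\varphi_j$ fails to be $DH$-hidden with probability at most $2H\log(12DH)/q$. A union bound gives $q\le2(D+1)H\log(12DH)$. □

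By Theorem 5 below, $n+1$ heads suffice for any function of threshold degree at most $2D$. Theorem 2 is therefore optimal up to a factor $O(\log n)$ for fixed $D$. It also supplies the witness requested by Anonymous (2026).

**Corollary 4.2.** *For all $D\ge1$ and $H\ge2$, there is an explicit function of threshold degree exactly $DH$ outside $\mathcal F_{D,H}$.*

*Proof.* Take $m>4(D+1)H\log(12DH)$, and multiply $f_{D,m}$ by the parity of $DH-D-1$ new bits. The product has threshold degree at most $DH$, and the substitution above turns it into parity on $DH$ bits, up to sign. The lower bound of Theorem 2 applies with the new bits fixed to zero. □

No witness exists at $H=1$, since one head computes every function of threshold degree at most $D$.

### 4.2 Inner product

The function $\mathrm{IP}_m(x,y)=(-1)^{\sum_ix_iy_i}$ on $2m$ bits has threshold degree $m$. Forster (2002) proved that every real $2^m\times2^m$ matrix with this sign pattern has rank at least $2^{m/2}$.

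**Theorem 3.** *If $\mathrm{IP}_m\in\mathcal F_{D,H}$, then $2\binom m{\le D/2}(D+1)^H\ge2^{m/2}$. In particular, $H\log(D+1)\ge m/5-1$ whenever $D\le m/10$.*

*Proof.* Write $L(x,y)=L'x+L''y$ and $x_S=\prod_{i\in S}x_i$. By (1), $\Pi(x,y)$ is a linear combination of terms $x_S\,y_{S'}\,G_\alpha(L'x+L''y)$ with $|S|+|S'|\le D$.

For each fixed $y$, the terms with $|S|\le D/2$ lie in the span of the functions
$$x\mapsto x_S\prod_h(L'x)_h^{\beta_h},\qquad|S|\le D/2,\quad\beta\in\{0,\dots,D\}^H.$$
They therefore contribute rank at most $\binom m{\le D/2}(D+1)^H$. All other terms have $|S'|\le D/2$, and the same bound holds with $x$ and $y$ exchanged. Forster's theorem gives the first claim. The second follows from the entropy estimate $\binom m{\le m/20}\le2^{0.3m}$. □

**Remark 4.3.** At $D=m/10$, the condition $DH\ge m$ asks for ten heads, whereas $\Omega(m/\log m)$ are necessary. For fixed $D$, the theorem gives $H\ge(1-o(1))\,m/(2\log(D+1))$, which exceeds $m/D$ by a constant factor when $D\ge6$. It does not decide the cases $D\le5$.

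## 5 MATCHING BOUNDS FOR GENERAL FUNCTIONS

### 5.1 Preliminary facts

Write $\bar x_S=\prod_{i\in S}(1-x_i)$. These functions form a basis of the functions on the cube, and those with $|S|\le T$ span the polynomials of degree at most $T$. Rajaraman et al. (2026) approximate one monomial with each head. We use the numerator of that head as well.

**Lemma 5.1 (Monomial heads).** *Let $\mathcal S$ be a nonempty family of subsets of $[n]$, and let $U$ be the span of the functions $N\bar x_S$ with $N$ affine and $S\in\mathcal S$. Suppose $f$ is sign-represented by a linear combination of products of $D$ elements of $U$. Then $|\mathcal S|$ additive heads and a degree-$D$ readout compute $f$.*

*Proof.* Put $d_S=1+R\sum_{i\in S}x_i+|x|/R$. Its coefficients are positive, and $1/d_S\to\bar x_S$ on the cube as $R\to\infty$. Replacing $\bar x_S$ by $1/d_S$ gives an element of $W_D$, which has the same signs for large $R$. Apply Lemma 2.1. □

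**Lemma 5.2 (Covering families; Cooper et al., 2002).** *For each $m\ge1$ there is a family $\mathcal C_m$ of $O(2^m/m)$ subsets of $[m]$ such that every nonempty subset of $[m]$ equals $S\cup\{i\}$ for some $S\in\mathcal C_m$ and $i\notin S$.*

*Proof.* The cited paper gives $O(2^m/m)$ sets from which every set arises by deleting at most one element. Take their complements. For each nonempty complement, also include one subset obtained by deleting an element. □

**Lemma 5.3 (Counting).** *Let $D\le n$, $M=2^n$, and $K=\binom n{\le D}\binom{H+D-1}D$. If $K\le M$, then*
$$\log|\mathcal F_{D,H}|\le2K+\log\binom M{\le K}+O(n^2H),$$
*with an absolute implied constant.*

Appendix A proves Lemma 5.3.

### 5.2 All Boolean functions

**Theorem 4 (The general tradeoff).** *Put $\Gamma=D^2\,2^{n/D}/n$.*

*(i) If $D\ge n/2$, then for every $f:\{0,1\}^n\to\{\pm1\}$, a layer with $H$ heads and a degree-$D$ readout can compute $f$ if and only if $DH\ge\text{thr-deg}(f)$.*

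*(ii) If $1\le D\le n$, then every $f$ has $H_D(f)\le C\Gamma$, where $C$ is an absolute constant.*

*(iii) For each $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds. If $n\ge n_0$ and $2\le D\le(1/2-\varepsilon)n$, then all but a $2^{-2^{n-1}}$ fraction of functions $f$ have $H_D(f)>c\Gamma$.*

*Proof.* (i) Necessity is Remark 3.2. For $H=1$, sufficiency follows from Lemma 2.1 with $d_1=1+|x|$. It remains to show that two heads compute every function.

Take $d_1=1+|x|$ and $d_2=2+|x|$. The products $d_1^jd_2^{D-j}$, for $0\le j\le D$, span the polynomials in $|x|$ of degree at most $D$. Hence $(d_1d_2)^DW_D$ contains $P(x)G(|x|)$ whenever $P$ and $G$ have degree at most $D$.

Consider the input with support $S$, and let $w=|S|$. Up to a nonzero constant, its indicator function is
$$\prod_{i\in S}x_i\prod_{j=w+1}^n(|x|-j)\quad\text{if }w\le n/2,\qquad\prod_{i\notin S}(1-x_i)\prod_{j=0}^{w-1}(|x|-j)\quad\text{if }w>n/2 .$$
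Each expression has $n$ affine factors, of which at most $n/2$ are in the first product. Put $D$ factors of the second product into $G$, or all of them if there are fewer. At most $\max\{n-D,n/2\}\le D$ factors remain for $P$. Thus $W_D$ contains every function on the cube, and Lemma 2.1 applies.

(ii) Partition $[n]$ into $D$ nonempty blocks of size at most $m=\lceil n/D\rceil$. Let $\mathcal S$ be the union of the covering families of the blocks. It contains $\varnothing$, because singletons must be covered. The space $U$ of Lemma 5.1 then contains $\bar x_A$ for every subset $A$ of a block. Products of $D$ such functions give $\bar x_A$ for every $A\subseteq[n]$, so the lemma applies to every $f$. The number of heads is $O(D\,2^m/m)=O(\Gamma)$.

(iii) Let $H=\lfloor c\Gamma\rfloor$, with $c\le1/100$ chosen below. We may assume $H\ge1$. Since $D\ge2$, we have $H\le n2^{n/2}$ and $n^2H=o(M)$. If $K\le M/16$, then Lemma 5.3 and the entropy estimate $\log\binom M{\le M/16}\le0.34M$ give
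$$\log|\mathcal F_{D,H}|\le(0.125+0.34+o(1))M\le M/2 .$$
So it suffices to prove $K\le M/16$. Put $\rho=n/D$, so that $\Gamma=D\,2^\rho/\rho$.

If $\rho\ge10$, then $D\le\Gamma/100$ and $H+D\le\Gamma/50$. The estimate $\binom a{\le b}\le(ea/b)^b$ gives
$$K\le(e\rho)^D\Big(\frac{e(H+D)}D\Big)^D\le\Big(\frac{e^2\,2^\rho}{50}\Big)^D=M\Big(\frac{e^2}{50}\Big)^D\le\frac M{16}.$$

If $2<\rho<10$, then $\Gamma=n2^\rho/\rho^2\le11n$, so $H\le\eta n$ with $\eta=11c$. Hoeffding's inequality gives $\binom n{\le D}\le Me^{-2\varepsilon^2n}$. Also
$$\binom{H+D-1}D=\binom{H+D-1}{H-1}\le\binom{2n}{\le\eta n}\le(2e/\eta)^{\eta n}.$$
Choose $c$ so that $\eta\ln(2e/\eta)\le\varepsilon^2$. Then $K\le Me^{-\varepsilon^2n}\le M/16$ for large $n$. □

**Remark 5.4.** The threshold $n/2$ in (i) is correct to within $O(\sqrt{n\log n})$. Suppose $n/3\le D\le n/2-2\sqrt{n\ln n}$ and $H=3$. Hoeffding's inequality gives $K\le Mn^{-8}\binom{D+2}2\le M/16$ for large $n$. Almost every function then lies outside $\mathcal F_{D,3}$, although $3D\ge n$.

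### 5.3 Functions of bounded threshold degree

**Theorem 5.** *Fix $T\ge D\ge1$. Every $f$ of threshold degree at most $T$ satisfies*
$$H_D(f)\le\binom n{\le\lceil T/D\rceil-1},$$
*and a $1-o(1)$ fraction of these functions satisfy $H_D(f)=\Omega(n^{T/D-1})$. The worst case is therefore $\Theta(n^{T/D-1})$ when $D$ divides $T$.*

*Proof.* Let $q=\lceil T/D\rceil$, and apply Lemma 5.1 to all sets of size at most $q-1$. The space $U$ contains $\bar x_A$ for $|A|\le q$. Its $D$-fold products span the polynomials of degree at most $qD\ge T$, which proves the upper bound.

For the lower bound, let $H\le cn^{T/D-1}$. Then
$$nH\le K\le(n+1)^DH^D\le(2c)^Dn^T.$$
For large $n$, Lemma 5.3 gives $\log|\mathcal F_{D,H}|=O(nK)=O((2c)^Dn^{T+1})$. The number of functions of threshold degree at most $T$ has logarithm $(1+o(1))\,n^{T+1}/T!$ (Baldi & Vershynin, 2019). A sufficiently small constant $c$ completes the proof. □

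For $D<T<2D$, Theorem 2 is stronger than this counting bound and places the worst case between $\Omega(n/\log n)$ and $n+1$. We do not determine the exponent when $T>2D$ and $D$ does not divide $T$.

## 6 LINEAR READOUTS

At $D=1$, Theorem 4(ii) gives $O(2^n/n)$ additive heads. A construction in which $W_1$ contains all functions cannot do better, because $\dim W_1\le(n+1)H$. Choosing the attention weights according to the target saves a further logarithmic factor.

**Theorem 6.** *Every $f:\{0,1\}^n\to\{\pm1\}$ satisfies $H_1(f)=O\big(2^n/(n\log n)\big)$.*

Appendix B gives the proof. The theorem shows that the hypothesis $D\ge2$ in Theorem 4(iii) cannot be removed.

## 7 RELATED WORK

**Head count and threshold degree.** Our starting point is the characterization of Anonymous (2026). Its symmetric case also appears in Hsu & Xu (2026) and, at $D=1$, in Viswanathan et al. (2026). Rajaraman et al. (2026) obtain the exact head count for parity at $D=1$ and ask to close the gap between $2^n/n^2$ and $2^n$. The representation of a head as a ratio of affine functions was used earlier by Kozachinskiy et al. (2026), and Hsu (2026) clears denominators to obtain a degree bound. Finding an explicit function with superlinear head complexity at unrestricted precision remains open, to our knowledge.

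**Sign patterns.** Lemma 4.1 is an application of Warren's theorem in the manner of Goldberg & Jerrum (1995). Kozachinskiy (2024) and Kozachinskiy et al. (2025) use VC dimension against one-layer transformers with infinite precision. Their bounds involve the embedding dimension and the size of the output network. Theorem 1 lets us leave both the dimension and the number of readout coefficients unrestricted. Lemma 5.3 refines the counting arguments of Anonymous (2026) and Rajaraman et al. (2026).

**Composition.** Averaging over dual distributions is a standard method for polynomial degree lower bounds (O'Donnell & Servedio, 2010; Sherstov, 2013). Theorem 1 applies it to polynomials in the denominators of the layer, and accounts for the numerators separately.

**Circuit synthesis.** Appendix B cuts a table into strips of logarithmic width, an idea of Lupanov (1958). Identity (3) there is a signed form of decomposition into blocky matrices, as studied by Pudlák & Rödl (1994) and Avraham & Yehudayoff (2024). We claim no novelty for that identity. Our contribution is its realization by attention heads and its assembly over the cube.

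## A COUNTING ARGUMENT

*Proof of Lemma 5.3.* Let $\theta\in\mathbb R^p$ list the coefficients of $d_1,\dots,d_H$, so that $p=(n+1)H\le K\le M$. Let $A(\theta)$ be the $M\times K$ matrix with rows indexed by inputs and with columns
$$x\mapsto\prod_{i\in S}x_i\prod_hd_h(x)^{D-\alpha_h},\qquad|S|\le D,\quad|\alpha|=D.$$
Its entries are polynomials in $\theta$ of degree at most $DH$.

Let $f\in\mathcal F_{D,H}$. By (1), for some $\theta$ the column space of $A=A(\theta)$ contains a vector that sign-represents $f$. Choose a set $C$ of columns forming a basis of this space. The polyhedron
$$\{w\in\mathbb R^C:\ f(x)(A_Cw)_x\ge1\text{ for all }x\}$$
is nonempty and contains no line, so it has a vertex $w$. There is therefore a set $R$ of $|C|$ rows such that $A_{R,C}$ is invertible and $A_{R,C}\,w=f|_R$. It follows that $f$ is the sign vector of
$$\det(A_{R,C})^2A_Cw=\det(A_{R,C})\,A_C\operatorname{adj}(A_{R,C})\,f|_R .$$

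Once the triple $(C,R,f|_R)$ is fixed, the right-hand side is a list of $M$ polynomials in $\theta$ of degree at most $2KDH$. By Warren's theorem it attains at most $(8eKDHM)^p$ sign vectors. This is $2^{O(n^2H)}$, since $K,D,H\le M$. The number of triples is at most $2^K\binom M{\le K}2^K$, and multiplying the two counts proves the lemma. □

## B THE CONSTRUCTION FOR LINEAR READOUTS

Identify inputs with subsets of $[n]$. Say that a function on the cube has *cost* at most $k$ if it is a pointwise limit of sums of $k$ ratios of affine functions with positive denominators. Cost is subadditive and does not increase under scalar multiplication. If a function of cost at most $k$ sign-represents $f$, then so does a sufficiently close approximant, and Lemma 2.1 gives $H_1(f)\le k$.

**Lemma B.1 (Storing a sign matrix).** *Let $n$ be large, let $S,I,J\subseteq[n]$ be disjoint, and let $a\in\{\pm1\}^{I\times J}$. There is a function $\Psi$ of cost $O(n/\log n)$ such that*

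*(i) $\Psi(x)=0$ unless $x$ contains $S$ and meets both $I$ and $J$;*

*(ii) $\Psi(S\cup\{i,j\})=a_{ij}$ for all $i\in I$ and $j\in J$.*

*Proof.* Put $b=\lfloor\frac12\log n\rfloor$ and $s=\lceil n/b\rceil$. Cut $J$ into at most $s$ strips of size at most $b$, and let $\sigma(j)\in[s]$ be the number of the strip containing $j$. Draw independent uniform vectors $\xi^1,\dots,\xi^{2s}\in\{\pm1\}^J$.

For each row $i$, process the strips in order. Assign to the current strip an index $r\in[2s]$, not yet used for this row, such that $\xi^r_j=a_{ij}$ throughout the strip. At least $s$ indices are unused, and their signs on this strip are independent of the earlier steps for this row. A step therefore fails with probability at most
$$(1-n^{-1/2})^s\le e^{-\sqrt n/b}.$$
There are at most $n^2$ steps in total, so for large $n$ some choice of the vectors makes every step succeed. Fix such a choice.

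Let $\tau_r(i)$ be the number of the strip that received index $r$ in row $i$, or $0$ if there is none. For each pair $(i,j)$, exactly one $r$ has $\tau_r(i)=\sigma(j)$. Hence
$$a_{ij}=\sum_{r=1}^{2s}\xi^r_j\,\mathbf 1[\sigma(j)=\tau_r(i)].\tag{3}$$

For $\delta=\pm\frac12$, define
$$\Phi_{r,\delta}(x)=\lim_{R\to\infty}\frac{\sum_{j\in J}\xi^r_jR^{\sigma(j)}x_j}{1+R^{s+1}\sum_{l\in S}(1-x_l)+\sum_{i\in I}R^{\tau_r(i)+\delta}x_i+\sum_{j\in J}R^{\sigma(j)}x_j}.$$
The ratio is a rational function of $\sqrt R$ with absolute value at most one. So the limit exists, and it has cost at most one. It vanishes unless $x$ contains $S$ and meets $J$. It does not depend on $\delta$ if $x$ misses $I$. At $x=S\cup\{i,j\}$ it equals $\xi^r_j\,\mathbf 1[\sigma(j)>\tau_r(i)+\delta]$.

Consequently $\Psi=\sum_r(\Phi_{r,-1/2}-\Phi_{r,1/2})$ satisfies (i), and it satisfies (ii) by (3). Its cost is at most $4s$. □

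*Proof of Theorem 6.* Split $[n]$ into halves $V_1,V_2$ whose sizes differ by at most one, and take the family of Lemma 5.2 on each half. We build two kinds of pieces, each with a *level*.

For every pair $(S_1,S_2)$ from the two families, apply Lemma B.1 with
$$S=S_1\cup S_2,\qquad I=V_1\setminus S_1,\qquad J=V_2\setminus S_2,\qquad a_{ij}=f(S\cup\{i,j\}).$$
Give the resulting piece level $|S|+2$. There are $O(2^n/n^2)$ such pieces. Every input meeting both halves has the form $S\cup\{i,j\}$ for at least one of them.

For each of the $O(2^{n/2})$ sets $A$ contained in one half, take the piece $f(A)\prod_{i\in A}x_i$ and give it level $|A|$. It is the limit of $f(A)/(1+R\sum_{i\in A}(1-x_i))$, so its cost is at most one.

A piece of level $k$ vanishes on inputs of weight less than $k$. On an input $x$ of weight $k$ it equals $0$ or $f(x)$, and at least one piece of level $k$ equals $f(x)$. Let $G_k$ be the sum of the pieces of level $k$. At an input $x$ of weight $w$, the sum $\sum_kZ^kG_k(x)$ is a polynomial in $Z$ whose leading coefficient $G_w(x)$ has sign $f(x)$. For large $Z$, the function $\sum_kZ^kG_k$ therefore sign-represents $f$. Its cost is
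$$O\Big(\frac{2^n}{n^2}\cdot\frac n{\log n}\Big)+O(2^{n/2})=O\Big(\frac{2^n}{n\log n}\Big).\qquad\square$$
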